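# Online Optimization in Static and Dynamic Environments: Attaining Both Regret Rates Requires Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For strongly convex and smooth losses, online gradient descent has static regret $O(\log T)$ with a decaying stepsize. With a constant stepsize it has dynamic regret $O(1+C_T)$, where $C_T$ is the path-length of the minimizers. Both bounds are dimension-free and use one gradient per round. We ask whether one learner can have both. For deterministic learners the answer is no: static regret $S$ and dynamic regret $K(1+C_T)$ force $(1+S)K^3=\Omega(T)$, and this trade-off is tight up to logarithmic factors. For randomized learners the answer is yes. We give an algorithm whose static regret is always $O(\log T)$ and whose expected dynamic regret is $O(1+C_T)$ on every loss sequence fixed in advance. We also show that no learner can do this against an adaptive adversary.

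## I. Introduction

Online convex optimization models a learner that commits to an action before its cost is known [1], [2]. How the learner should be judged depends on why the costs vary. If they fluctuate around a fixed objective, the right benchmark is the best fixed action, and the excess cost is the *static* regret. If the objective itself moves, the right benchmark is the sequence of instantaneous minimizers, and the excess cost is the *dynamic* regret.

Curvature helps with both. Hazan, Agarwal and Kale [3] obtained static regret $O(\log T)$ for strongly convex losses. Mokhtari, Shahrampour, Jadbabaie and Ribeiro [4] proved that, for losses that are also smooth, online gradient descent (OGD) has dynamic regret $O(1+C_T)$. The first result averages the whole past and the second forgets it geometrically. A learner that does not know which environment it faces would like both guarantees. Yuan and Lamperski [5] proposed a stepsize rule that gives up part of one to obtain part of the other.

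We ask whether such a compromise is necessary under the feedback of [4], where the learner sees only the gradient at the point it plays. The answer depends on randomization. Every deterministic learner with the guarantee of [4] has *linear* worst-case static regret, even when the condition number is arbitrarily close to one. A learner that draws $O(\log T)$ random numbers attains both rates. With convex losses, randomization can usually be removed by playing the mean action. That argument fails here because the gradient at the mean carries different information.

Conflicts between two benchmarks are known in other models. Regret and competitive ratio are compared in [6], [7], where the losses are fully observed and movement is costly. The closest analogue is in multi-armed bandits. There, optimal static and switching regret are incompatible against adaptive adversaries [8], and Qian and Wei [9] reconcile them for oblivious, deterministic losses.

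We use several known ideas. Following the leader on quadratic lower models comes from [3], and such models are used in [10] to share one gradient among several experts. Randomly timed tests for change appear in [11], [12]. Our deterministic lower bound uses a resisting oracle in the sense of [13].

## II. Problem Formulation

Let $\mathcal X\subset\mathbb R^p$ be closed and convex. In round $t$ the learner plays $x_t\in\mathcal X$, incurs $f_t(x_t)$, and observes only $g_t:=\nabla f_t(x_t)$. The losses are $\mu$-strongly convex, and their gradients are $L$-Lipschitz and bounded by $G$. The learner knows these constants. We write

$$\kappa:=L/\mu,\qquad B:=G^2/\mu,\qquad F_t(x):=f_t(x)-f_t(x_t^*),$$

where $x_t^*$ minimizes $f_t$ over $\mathcal X$. The two regrets are

$$\mathrm{Reg}^s_T:=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^T f_t(x),\qquad \mathrm{Reg}^d_T:=\sum_{t=1}^T F_t(x_t).$$

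The path-length between rounds $s$ and $t$ is $C_{s,t}:=\sum_{i=s+1}^t\|x_i^*-x_{i-1}^*\|$, and $C_T:=C_{1,T}$.

An *oblivious* adversary fixes the losses in advance. An *adaptive* adversary may choose $f_t$ after seeing $x_1,\dots,x_{t-1}$. The two are equivalent against a deterministic learner. We say that a learner *guarantees $(S,K)$* at horizon $T$ if, against every adversary,

$$\mathrm{Reg}^s_T\le S\qquad\text{and}\qquad \mathrm{Reg}^d_T\le K(1+C_T).\tag{1}$$

When there is randomness, both regrets and $C_T$ are replaced by their expectations. Asymptotic notation hides dependence on $\mu,L,G$, but never on the dimension. A tilde also hides powers of $\log T$.

### A. Known bounds on the two regrets

Neither inequality in (1) implies the other, since noise alone can make $C_T$ linear in $T$. The dynamic bound of [4] has been extended to smooth convex losses with vanishing gradients at the minimizers [14], and refined for learners with several gradients per round [15], [16]. For joint guarantees, [5] achieves $S=O(T^{1-\beta})$ with $K=O(T^\beta)$ for each $\beta\in(0,1)$.

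Another line of work competes with arbitrary comparators of path-length $P$ and obtains regret $\tilde O(1+T^{1/3}P^{2/3})$. This rate appears in [17] with dimension-dependent constants, which were recently removed in [18], [19]. Lower bounds for arbitrary comparators do not settle our question, since OGD beats that rate against the minimizers. To our knowledge, no incompatibility between the two bounds in (1) was known, and no algorithm attained both $S=O(\log T)$ and $K=O(1)$ in this model.

**Table I. Guarantees with one gradient per round**

| Reference | Learner | Static regret | Dynamic regret |
|---|---|---|---|
| [3] | Deterministic | $O(\log T)$ | – |
| [4] | Deterministic | – | $O(1+C_T)$ |
| [5] | Deterministic | $O(T^{1-\beta})$ | $O(T^\beta)(1+C_T)$ |
| [18], [19] | Deterministic | $\tilde O(1)$ | $\tilde O(1+T^{1/3}C_T^{2/3})$ |
| This work | Randomized, oblivious adversary | $O(\log T)$ | $O(1+C_T)$ |
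| This work (optimal) | Deterministic | $O(T^{1-\beta})$ | $\tilde\Theta(T^{\beta/3})(1+C_T)$ |
| This work (lower bound) | Randomized, adaptive adversary | $O(T^{1-\beta})$ | $\Omega(T^{\beta/4})(1+C_T)$ |

## III. Following the Leader with Randomly Timed Trials

After round $t$ the learner forms a quadratic model of the loss and computes its optimality gap:

$$\ell_t(y):=g_t^\top(y-x_t)+\frac\mu2\|y-x_t\|^2,\qquad \delta_t:=-\min_{y\in\mathcal X}\ell_t(y)\in[0,B/2].$$

The range of $\delta_t$ follows from $\ell_t(x_t)=0$ and $\ell_t\ge-\|g_t\|^2/(2\mu)$. Define

$$\Phi_t:=\sum_{i=1}^t\ell_i,\qquad Q_t:=-\min_{y\in\mathcal X}\Phi_t(y),\qquad R_t:=Q_t-\frac B2\sum_{i=1}^t\frac1i,$$

with $Q_0=R_0=0$. Strong convexity gives $\ell_t(y)\le f_t(y)-f_t(x_t)$. Hence $\mathrm{Reg}^s_t\le Q_t$, so $Q_t$ is an observable certificate for the static regret.

The *leader* is the minimizer of $\Phi_t$ over $\mathcal X$, namely

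$$b_{t+1}:=\Pi_{\mathcal X}\Big(\frac1t\sum_{i=1}^t\big(x_i-g_i/\mu\big)\Big),$$

where $\Pi_{\mathcal X}$ is the Euclidean projection. The point $b_1\in\mathcal X$ is arbitrary. The usual follow-the-leader estimate takes the following form.

**Proposition 1.** *For any sequence of actions,*

$$Q_t-Q_{t-1}\le\min\Big\{\delta_t,\ -\ell_t(b_t)+\frac{\|\nabla\ell_t(b_t)\|^2}{2\mu t}\Big\}.\tag{2}$$

*In particular, $R_t\le R_{t-1}+B/2$ in every round, and $R_t\le R_{t-1}$ whenever $x_t=b_t$.*

*Proof.* See Section VII-A.

Following the leader is therefore safe for the static regret. Our algorithm occasionally leaves the leader to try OGD, and stays with OGD for as long as the certificate permits. The start of each trial is random on a clock that counts the accumulated gaps $\delta_t$.

> **Algorithm 1.** Update $\Phi_t$, $R_t$ and $b_{t+1}$ after every round. For epochs $k=1,2,\dots$:
>
> 1. Draw $U_k$ uniformly from $(2^{k-1}B,\,2^kB]$, independently of the past.
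> 2. *Leader phase.* Play $x_t=b_t$ until the sum of $\delta_t$ over this phase is at least $U_k$. Let $s$ be the last round of the phase.
> 3. *Trial.* For $t=s+1,s+2,\dots$, play $x_t=\Pi_{\mathcal X}(x_{t-1}-g_{t-1}/L)$. Abort the trial, ending the epoch, after the first round with $R_t>R_s+5\kappa^2B$.

The function $\Phi_t$ is a quadratic with Hessian $\mu tI$, so one vector and one scalar describe it. Each round needs two projections. The algorithm uses neither $T$ nor $C_T$.

## IV. Regret Analysis

We work under the three assumptions of [4], each for all $t$ and all $x,y\in\mathcal X$.

**Assumption 1.** $f_t(y)\ge f_t(x)+\nabla f_t(x)^\top(y-x)+\frac\mu2\|y-x\|^2$, with $\mu>0$.

**Assumption 2.** $\|\nabla f_t(x)-\nabla f_t(y)\|\le L\|x-y\|$, with $L\ge\mu$.

**Assumption 3.** $\|\nabla f_t(x)\|\le G$.

The gradient need not vanish at $x_t^*$. The assumptions imply $\mu\|x-x_t^*\|^2\le\nabla f_t(x)^\top(x-x_t^*)$, and so $\|x-x_t^*\|\le G/\mu$ on $\mathcal X$.

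Proposition 2 of [4] states that an OGD step with stepsize $1/L$ satisfies $\|x_{i+1}-x_i^*\|\le\sqrt{1-1/\kappa}\,\|x_i-x_i^*\|$. Therefore

$$\|x_{i+1}-x_{i+1}^*\|\le\Big(1-\frac1{2\kappa}\Big)\|x_i-x_i^*\|+\|x_{i+1}^*-x_i^*\|.$$

Summing and using $F_i(x)\le G\|x-x_i^*\|$, we find that OGD started at any $x_s\in\mathcal X$ obeys

$$\sum_{i=s}^tF_i(x_i)\le2\kappa(B+GC_{s,t}).\tag{3}$$

The next proposition shows that a model built at a good point captures a fixed fraction of the excess loss of every other point.

**Proposition 2.** *Under Assumptions 1–3, for all $y\in\mathcal X$,*

$$\frac{F_t(y)}{2\kappa}-2\kappa F_t(x_t)\le\ell_t(y)\le F_t(y)-F_t(x_t),\tag{4}$$

*and*

$$F_t(x_t)\le\delta_t\le\kappa F_t(x_t).\tag{5}$$

*Proof.* See Section VII-B.

Consequently, a trial can be aborted only if the minimizers travel a distance comparable to the regret that the leader *would have* suffered during it. When the total path is short, few starting times have this property. This is the main step of the analysis.

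**Proposition 3.** *Fix losses satisfying Assumptions 1–3. Condition on any $U_1,\dots,U_{k-1}$ for which epoch $k$ begins by round $T$. The probability that the $k$-th trial is aborted by round $T$ is at most $16\kappa^4GC_T/(2^kB)$.*

*Proof.* See Section VII-C.

**Theorem 1.** *Under Assumptions 1–3, for every $T$, every adversary and every outcome of its random draws, Algorithm 1 satisfies*

$$\mathrm{Reg}^s_T\le6\kappa^2B\log_2(2T).$$

*Against an oblivious adversary it also satisfies*

$$\mathbb E\,\mathrm{Reg}^d_T\le512\,\kappa^4(B+GC_T).$$

*In that case, for each integer $j\ge1$, we have $\mathrm{Reg}^d_T\le2^{j+7}\kappa^4(B+GC_T)$ with probability at least $1-2^{-j(j+1)/2}$.*

*Proof.* See Section VII-D.

Thus the rates of [3] and [4] hold together, with no additional logarithm. The price is a polynomial factor in $\kappa$, which we have not optimized.

## V. Deterministic Learners and Adaptive Adversaries

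### A. Lower bounds

We now show that Theorem 1 needs both randomization and an oblivious adversary. In this subsection we fix $\varepsilon\in(0,1/2]$ and take

$$\mathcal X=\{x\in\mathbb R^p:\ x\ge0,\ \|x\|\le1\},\qquad \mu=1-\varepsilon,\quad L=1+\varepsilon,\quad G=3.\tag{6}$$

**Theorem 2.** *In the setting (6), let $d$ be an integer with $4096/\varepsilon^2\le d\le p$, and let $T\ge1$.*

*(a) For every deterministic learner there are losses satisfying Assumptions 1–3 such that*

$$\mathrm{Reg}^d_T\ge\frac T{2d},\qquad C_T\le\frac{128\,T}{\varepsilon d^{3/2}}+4\,\mathrm{Reg}^s_T.$$

*(b) There is a randomized adaptive adversary, with losses satisfying Assumptions 1–3, against which every randomized learner has*

$$\mathbb E\,\mathrm{Reg}^d_T\ge\frac T{2d},\qquad \mathbb E\,C_T\le\frac{128\,T}{\varepsilon d^{3/2}}+\sqrt d\;\mathbb E\,\mathrm{Reg}^s_T.$$

*Proof.* See Section VII-E.

The construction hides the minimizer in a small ball. Gradients taken outside the ball reveal only one of its coordinates per round. Entering the ball forces the adversary to move the minimizer, but each visit adds to the learner's static regret.

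**Corollary 1.** *In the setting (6), suppose a learner guarantees $(S,K)$, where $K\ge1$ and $p\ge(512K/\varepsilon)^2$. If the learner is deterministic, then*

$$(1+S)K^3\ge2^{-23}\varepsilon^2\,T.$$

*If it is randomized and the guarantee holds against adaptive adversaries, then*

$$(1+S)K^4\ge2^{-30}\varepsilon^3\,T.$$

*Proof.* Take $d=\lceil(512K/\varepsilon)^2\rceil$, so that $128KT/(\varepsilon d^{3/2})\le T/(4d)$. Theorem 2 and (1) give $K(1+4S)\ge T/(4d)$ in the first case and $K(1+\sqrt d\,S)\ge T/(4d)$ in the second. Now use $d\le2^{19}K^2/\varepsilon^2$ and $d^{3/2}\le2^{28}K^3/\varepsilon^3$. ∎

### B. A matching deterministic algorithm

We use Theorem 3 of [18]. For a known horizon $T$ and $G$-Lipschitz, $\mu$-strongly convex losses on a bounded convex set, it provides a deterministic algorithm that observes only $g_t$. Its regret against every comparator sequence in $\mathcal X$ of path-length $P$ is

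$$O\big(\log(2T)+T^{1/3}P^{2/3}\log^{4/3}(2T)\big).\tag{7}$$

One switch from OGD to that algorithm is enough to match Corollary 1.

**Theorem 3.** *Let Assumptions 1–3 hold and let $1\le S\le T$. Run OGD with stepsize $1/L$ until $\sum_t\delta_t>S$, and run the algorithm of [18] on the remaining rounds. Then*

$$\mathrm{Reg}^s_T\le S+O(\log(2T)),\qquad \mathrm{Reg}^d_T\le O\big((T/S)^{1/3}\log^{4/3}(2T)\big)(1+C_T).$$

*Moreover, $\mathrm{Reg}^d_T\le2\kappa(B+GC_T)$ whenever $2\kappa^2(B+GC_T)\le S$.*

*Proof.* By (5), the regret of the first phase against any fixed point is at most $S+B/2$. Adding (7) with $P=0$ gives the static bound.

By (3), the first phase has dynamic regret at most $2\kappa(B+GC_T)$. By (3) and (5), the switch occurs only if $S<2\kappa^2(B+GC_T)$. In that case $S=O(1+C_T)$, so $T^{1/3}C_T^{2/3}=O((T/S)^{1/3})(1+C_T)$. Applying (7) to the minimizers completes the proof. ∎

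Three consequences for deterministic learners in the setting (6) follow.

**Constant multiplier.** If $K=O(1)$, as in [4], then $S=\Omega(T)$. This already happens in a dimension that does not grow with $T$.

**A threshold in the path-length.** Suppose the static regret is always at most $S>0$, and let $8S\le C\le\varepsilon^2T/1024$. Theorem 2(a), with $p\ge d=\lceil(256T/(\varepsilon C))^{2/3}\rceil$, gives losses with

$$C_T\le C\qquad\text{and}\qquad\mathrm{Reg}^d_T\ge T^{1/3}(\varepsilon C)^{2/3}/81.\tag{8}$$

Conversely, suppose $S$ exceeds a large multiple of $\log(2T)$. Theorem 3 with budget $S/2$ keeps the static regret below $S$ and gives dynamic regret $O(1+C)$ for all $C\le cS$, where $c>0$ is a constant. By (3) and (7), it gives $\tilde O(T^{1/3}C^{2/3})$ in the range of (8). The optimal dynamic regret therefore jumps when the path-length passes the static budget. For $S=\sqrt T$, a constant-factor change in $C$ raises it from $O(T^{1/2})$ to $\tilde\Theta(T^{2/3})$.

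**Logarithmic static regret.** By (8), every deterministic learner with dimension-free static regret $O(\log T)$ has dynamic regret $\Omega(T^{1/3})$ on some sequence with $C_T=O(\log T)$. On that same sequence, Algorithm 1 has expected dynamic regret $O(\log T)$.

### C. When the conflict disappears

The lower bound uses limited feedback together with active constraints, the regime of the experiments in [4]. If either feature is removed, standard aggregation of experts suffices.

**Proposition 4.** *Under Assumptions 1–3, a deterministic learner can guarantee $S=O(\log(2T))$ and $K=O(1)$ in each of the following cases:*

*(a) it may query $\nabla f_t$ at one additional point in each round;*

*(b) $\nabla f_t(x_t^*)=0$ for all $t$.*

*Proof.* See Section VII-F.

## VI. Conclusions

With one gradient per round, static regret $O(\log T)$ and dynamic regret $O(1+C_T)$ can be attained together by a randomized learner facing an oblivious adversary. For deterministic learners, the best dimension-free multiplier of $1+C_T$ under a static budget $S$ is $\tilde\Theta((T/S)^{1/3})$.

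Two questions remain open. For randomized learners facing adaptive adversaries, we have placed the exponent of $T/S$ between $1/4$ and $1/3$ without determining it. Our lower bounds also do not exclude a deterministic learner with logarithmic static regret and a multiplier of order $\sqrt p$.

## VII. Appendix

### A. Proof of Proposition 1

The first bound in (2) follows from $\min\Phi_t\ge\min\Phi_{t-1}+\min\ell_t$. For the second, $b_t$ minimizes $\Phi_{t-1}$ over $\mathcal X$, so

$$\Phi_{t-1}(y)\ge-Q_{t-1}+\frac{\mu(t-1)}2\|y-b_t\|^2\qquad(y\in\mathcal X).$$

Adding the exact expansion of $\ell_t$ at $b_t$ gives

$$\Phi_t(y)\ge-Q_{t-1}+\ell_t(b_t)+\nabla\ell_t(b_t)^\top(y-b_t)+\frac{\mu t}2\|y-b_t\|^2.$$

The last two terms sum to at least $-\|\nabla\ell_t(b_t)\|^2/(2\mu t)$, which proves (2). The claims about $R_t$ follow because $\delta_t\le B/2$, $\ell_t(x_t)=0$ and $\|\nabla\ell_t(x_t)\|\le G$. ∎

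### B. Proof of Proposition 2

The upper bound in (4) is Assumption 1. At $y=x_t^*$ it gives $\delta_t\ge F_t(x_t)$.

Let $w=y-x_t$ and $\theta\in(0,1]$. The point $x_t+\theta w$ is feasible, so smoothness gives

$$0\le F_t(x_t+\theta w)\le F_t(x_t)+\theta g_t^\top w+\frac{L\theta^2}2\|w\|^2.$$

Hence

$$g_t^\top w+\frac{\theta L}2\|w\|^2\ge-\frac{F_t(x_t)}\theta.\tag{9}$$

With $\theta=1/\kappa$ the left side is $\ell_t(y)$. This proves $\delta_t\le\kappa F_t(x_t)$.

Now take $\theta=1/(2\kappa)$. Multiply (9) by $1-\theta$ and add $\theta$ times the smoothness inequality $g_t^\top w+\frac L2\|w\|^2\ge F_t(y)-F_t(x_t)$. The resulting coefficient of $\|w\|^2$ is $(2-\theta)\mu/4\le\mu/2$. Therefore

$$\ell_t(y)\ge\theta F_t(y)-\Big(\frac1\theta-1+\theta\Big)F_t(x_t),$$

which implies the lower bound in (4). ∎

### C. Proof of Proposition 3

Let epoch $k$ begin in round $\tau\le T$. Consider the *reference run*, which agrees with the algorithm before round $\tau$ and follows the leader in all rounds $\tau,\dots,T$. Mark its quantities with a bar. Since the losses are fixed, this run does not depend on $U_k$.

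The leader phase ends in round $s$ exactly when $\sum_{i=\tau}^{s-1}\bar\delta_i<U_k\le\sum_{i=\tau}^s\bar\delta_i$. Thus

$$\Pr(\text{the leader phase ends in round }s)\le\frac{\bar\delta_s}{2^{k-1}B}.\tag{10}$$

A trial launched from the reference run after round $s$ is determined by $s$. Call $s\in\{\tau,\dots,T-1\}$ *bad* if this trial is aborted in some round $t(s)\le T$.

**Step 1: a bad start requires movement.** Fix a bad $s$ and write $t=t(s)$. Unbarred quantities refer to the run containing this trial, which agrees with the reference run through round $s$. In this step, unmarked sums range over $i=s+1,\dots,t$. Put

$$\Psi(y):=\Phi_s(y)+Q_s\ge0,\qquad W:=\sum\bar\delta_i,\qquad\Lambda:=\frac B2\sum\frac1i.$$

Proposition 1 gives $\bar Q_t\le Q_s+\Lambda$. So for every $y\in\mathcal X$,

$$\Psi(y)+\sum\bar\ell_i(y)=\bar\Phi_t(y)+Q_s\ge-\Lambda.$$

By (4) and (5), $\bar\ell_i(y)\le F_i(y)-\bar\delta_i/\kappa$. Consequently,

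$$\Psi(y)+\sum F_i(y)\ge W/\kappa-\Lambda.\tag{11}$$

For the run containing the trial, first use $\Psi\ge0$ and the lower bound in (4). Then use (11), (3) and $\Lambda\ge0$:

$$\begin{aligned}
\Phi_t(y)+Q_s&=\Psi(y)+\sum\ell_i(y)\\
&\ge\frac1{2\kappa}\Big(\Psi(y)+\sum F_i(y)\Big)-2\kappa\sum F_i(x_i)\\
&\ge\frac W{2\kappa^2}-\Lambda-4\kappa^2(B+GC_{s+1,t}).
\end{aligned}$$

Minimizing over $y$ yields

$$R_t-R_s=Q_t-Q_s-\Lambda\le4\kappa^2(B+GC_{s+1,t})-\frac W{2\kappa^2}.$$

The trial is aborted in round $t$, so the left side exceeds $5\kappa^2B$. Hence $W+2\kappa^4B<8\kappa^4GC_{s+1,t}$. Since $\bar\delta_s\le B/2$, we conclude that

$$\sum_{i=s}^{t(s)}\bar\delta_i\le8\kappa^4G\,C_{s,t(s)}.\tag{12}$$

**Step 2: covering the bad starts.** We use the greedy covering familiar from one-sided maximal inequalities. Let $s_1$ be the first bad round. Given $s_j$, let $s_{j+1}$ be the first bad round after $t(s_j)$, if there is one. The intervals $[s_j,t(s_j)]$ are disjoint and contain every bad round. Summing (12) over them gives

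$$\sum_{s\text{ bad}}\bar\delta_s\le8\kappa^4GC_T.$$

Together with (10), this proves the proposition. ∎

### D. Proof of Theorem 1

**Static regret.** By Proposition 1, $R_t$ does not increase during leader phases. Each trial, finished or not, increases it by at most $5\kappa^2B+B/2$. Since $\delta_t\le B/2$, completing the $k$-th leader phase takes at least $2^k$ rounds. So at most $\log_2T$ trials begin by round $T$, and

$$\mathrm{Reg}^s_T\le Q_T\le\frac B2(1+\ln T)+\frac{11}2\kappa^2B\log_2T\le6\kappa^2B\log_2(2T).$$

**Dynamic regret.** Let $N$ be the number of epochs that begin by round $T$. By (5), the $k$-th leader phase contributes at most $2^kB+B/2$. Applying (3) to the trials, which are disjoint, gives

$$\mathrm{Reg}^d_T\le2^{N+1}B+\tfrac52\kappa NB+2\kappa GC_T.$$

Set

$$M:=16\kappa^4(1+GC_T/B),\qquad k_0:=\lceil\log_2M\rceil\ge4,\qquad Z:=\max\{N,k_0\}.$$

Then $2\kappa GC_T\le2^ZB$. Also $\kappa\le2^{Z/4}/2$, so $\frac52\kappa Z\le\frac54Z\,2^{Z/4}\le2^Z$, using $Z\ge4$. With $J:=Z-k_0$ and $2^{k_0}\le2M$, we obtain

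$$\mathrm{Reg}^d_T\le4\cdot2^ZB\le2^{J+7}\kappa^4(B+GC_T).\tag{13}$$

Proposition 3 gives $\Pr(N\ge k+1)\le2^{k_0-k}\Pr(N\ge k)$. Multiplying over $k=k_0,\dots,k_0+j-1$ shows that $\Pr(J\ge j)\le2^{-j(j-1)/2}$ for $j\ge1$. With (13), this gives the probability bound. Finally,

$$\mathbb E\,2^J=1+\sum_{j\ge1}2^{j-1}\Pr(J\ge j)\le1+\sum_{j\ge1}2^{-(j-1)(j-2)/2}<4,$$

which gives the bound in expectation. ∎

### E. Proof of Theorem 2

**The losses.** Let $e_1,\dots,e_p$ be the standard basis, and set

$$a:=\frac1d\sum_{i=1}^de_i,\qquad r:=\|a\|=d^{-1/2},\qquad n:=\Big\lfloor\frac{\varepsilon^2d}{4096}\Big\rfloor\ge\frac{\varepsilon^2d}{8192}.$$

For $I\subset\{1,\dots,d\}$ with $|I|\le n$, let $v_I:=d^{-1}\sum_{i\in I}e_i$ and $u_I:=a-v_I\in\mathcal X$. For any two such sets,

$$\|v_I\|\le\frac{\varepsilon r}{64},\qquad\|u_I\|\le r,\qquad\|u_I-u_{I'}\|\le\Delta:=\frac{\sqrt{2n}}d.$$

The bounds on $n$ also give

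$$\Delta\le\frac r9,\qquad\frac Tn\,\Delta\le\frac{128\,T}{\varepsilon d^{3/2}}.\tag{14}$$

Let $\chi:[0,\infty)\to[0,1]$ equal $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. In between, set $\chi(\sigma)=1-q(4\sigma-1)$, where $q(w)=10w^3-15w^4+6w^5$. Then $\chi$ is $C^2$, with $|\chi'|\le8$ and $|\chi''|\le96$. Define

$$\phi_I(x):=\chi(\|x-a\|/r)\;v_I^\top(x-a).$$

The radial factor has gradient norm at most $8/r$. Its Hessian vanishes unless $r/4\le\|x-a\|\le r/2$. In that range the eigenvalues are $\chi''/r^2$ and $\chi'/(r\|x-a\|)$, both at most $96/r^2$ in absolute value. The product rule gives

$$|\phi_I|\le\frac{r^2}{128},\qquad\|\nabla\phi_I\|\le5\|v_I\|,\qquad\|\nabla^2\phi_I\|\le\frac{(16+48)\|v_I\|}r\le\varepsilon.$$

The adversary uses the losses

$$f^0(x):=\frac12\|x\|^2+\frac{a^\top x}r,\qquad f^{I,i}(x):=\frac12\|x\|^2+(e_i-a)^\top x+\phi_I(x)\quad(i\in I).$$

Their Hessians have eigenvalues in $[1-\varepsilon,1+\varepsilon]$. On $\mathcal X$ we have $\|x-a\|\le\sqrt2$, so their gradients have norm at most $3$. Thus Assumptions 1–3 hold.

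All these losses vanish at the origin, so

$$\mathrm{Reg}^s_T\ge\sum_{t=1}^Tf_t(x_t).\tag{15}$$

The minimizer of $f^0$ over $\mathcal X$ is $0$. The cutoff equals $1$ around $u_I$, and so $\nabla f^{I,i}(u_I)=e_i$. Since $e_i^\top(x-u_I)=e_i^\top x\ge0$ on $\mathcal X$, the minimizer of $f^{I,i}$ is $u_I$ for every $i\in I$. The minimum value is

$$f^{I,i}(u_I)=-\frac{r^2}2-\frac{\|v_I\|^2}2\le-\frac1{2d}.\tag{16}$$

Call round $t$ *near* if $\|x_t-a\|\le r/2$, and *far* otherwise. Let $m$ be the number of near rounds. In a far round,

$$\nabla f^{I,i}(x_t)=x_t-a+e_i,\tag{17}$$

which does not depend on $I$.

**Part (a).** Simulate the learner with the following answers.

- In a near round, answer $\nabla f^0(x_t)$.
- In a far round, let $i_t$ index the largest of the first $d$ coordinates of $x_t$, and answer $x_t-a+e_{i_t}$.

Afterwards, split the rounds into consecutive blocks of length $n$, the last possibly shorter. Let $I_j$ be the set of indices chosen in block $j$. Set $f_t=f^0$ in near rounds, and $f_t=f^{I_j,i_t}$ in the far rounds of block $j$. By (17), the learner repeats the simulated actions on this fixed sequence.

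In a far round, $e_{i_t}^\top x_t\ge a^\top x_t$, because a maximum is at least an average. Hence $f_t(x_t)\ge0$, and (16) gives $F_t(x_t)\ge1/(2d)$. In a near round, $a^\top x_t\ge r^2/2$, so $F_t(x_t)=f_t(x_t)\ge r/2\ge1/(2d)$. It follows that $\mathrm{Reg}^d_T\ge T/(2d)$ and, by (15), that $\mathrm{Reg}^s_T\ge mr/2$.

Between two consecutive far rounds, the minimizer moves only at a block boundary, and then by at most $\Delta$. There are at most $T/n$ boundaries. At most $2m$ transitions involve a near round, and each has length at most $r$. Therefore

$$C_T\le\frac Tn\Delta+2mr\le\frac{128\,T}{\varepsilon d^{3/2}}+4\,\mathrm{Reg}^s_T.$$

**Part (b).** The adversary proceeds in episodes. At the start of each episode it draws $n$ independent uniform indices from $\{1,\dots,d\}$ and lets $I$ be the set they form. In successive rounds it plays $f^{I,i}$, with $i$ running through the drawn list. The episode ends after $n$ rounds or after its first near round, whichever comes first. The choice of $f_t$ uses only earlier actions.

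Condition on the learner's random seed, the earlier episodes, and the indices already used in the current episode. All earlier rounds of this episode were far. By (17), the conditioning determines $x_t$, while the current index $i_t$ remains uniform. Thus $\mathbb E[(e_{i_t}-a)^\top x_t]=0$, and

$$\mathbb E f_t(x_t)=\mathbb E\Big[\frac12\|x_t\|^2+\phi_I(x_t)\Big].$$

The bracket is nonnegative in a far round. In a near round, $\|x_t\|\ge r/2$, so the bracket is at least $r^2/8-r^2/128\ge r^2/9$. By (15) and (16),

$$\mathbb E\,\mathrm{Reg}^s_T\ge\frac{r^2}9\,\mathbb E\,m,\qquad\mathbb E\,\mathrm{Reg}^d_T\ge\frac T{2d}.$$

At most $T/n+m$ episodes end, and the minimizer is constant within each episode. Hence $C_T\le(T/n+m)\Delta$. Taking expectations and using (14) proves the claim. ∎

### F. Proof of Proposition 4

The diameter of $\mathcal X$ is at most $D:=2G/\mu$, so $\|\nabla\ell_t\|\le3G$ on $\mathcal X$. Since $\nabla^2\ell_t=\mu I$, the function $\exp(-\ell_t/(9B))$ is concave there.

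Let $y_t\in\mathcal X$ be a second sequence, specified below. Play the exponentially weighted average of $b_t$ and $y_t$, with losses $\ell_t$ and learning rate $1/(9B)$. The standard bound for exp-concave losses [2, Section 3.3] gives regret at most $9B\ln2$ against each of the two sequences. Since $\ell_t(x_t)=0$, this reads

$$-\sum_t\ell_t(b_t)\le9B\ln2,\qquad-\sum_t\ell_t(y_t)\le9B\ln2.\tag{18}$$

Summing (2) now gives $\mathrm{Reg}^s_T\le9B\ln2+\frac92B(1+\ln T)$.

In case (a), use the additional gradient to generate $y_t$ by OGD with stepsize $1/L$. By (4), (18) and (3),

$$\mathrm{Reg}^d_T\le9B\ln2+\sum_tF_t(y_t)\le9B\ln2+2\kappa(B+GC_T).$$

In case (b), let $y_{t+1}=\Pi_{\mathcal X}(y_t-\eta\nabla\ell_t(y_t))$ with $\eta=\mu/(16L^2)$, and adapt the argument of [14]. Nonexpansiveness of the projection gives

$$\ell_t(y_t)-\ell_t(x_t^*)\le\frac{\|y_t-x_t^*\|^2-\|y_{t+1}-x_t^*\|^2}{2\eta}+\frac\eta2\|\nabla\ell_t(y_t)\|^2-\frac\mu2\|y_t-x_t^*\|^2.$$

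Because $\nabla f_t(x_t^*)=0$, we have $\|\nabla\ell_t(y_t)\|\le2L\|x_t-x_t^*\|+\mu\|y_t-x_t^*\|$. The last two terms above therefore sum to at most $\frac\mu4\|x_t-x_t^*\|^2\le F_t(x_t)/2$. The numerators of the first term sum over $t$ to at most $D^2+2DC_T$. Using $F_t(x_t)\le-\ell_t(x_t^*)$ and (18), we get

$$\mathrm{Reg}^d_T\le9B\ln2+\frac{D^2+2DC_T}{2\eta}+\frac12\mathrm{Reg}^d_T.$$

Rearranging completes the proof. ∎
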